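# Global Convergence of the EM Algorithm for Bundle Sales Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* A seller records which bundle each customer buys and wants to learn the Gaussian distribution of product valuations. Chen et al. (2022) fit this model with the EM algorithm. Their convergence theorem requires infinite data, one common menu, a known covariance, and a starting point in an unspecified neighborhood of the truth. We determine which of these restrictions are needed. *Methodology/results:* Let $\epsilon$ be their nondegeneracy constant, and let menus contain at most $J$ bundles. We prove that EM contracts toward the true mean from every starting point, with factor $1-\epsilon^2/(640\log(J+1))$. The local factor $1-\epsilon/2$ holds within radius $1/(10\sqrt{\log(e/\epsilon)})$. The global rate and the radius are both optimal up to absolute constants. Global convergence extends to finite samples with personalized menus, to a simulated E-step, and to a covariance known only up to scale. It can fail with two unknown variances. *Managerial implications:* When the covariance is known, the algorithm needs no restarts, and one simulated valuation per customer and iteration suffices. When all variances are estimated, the starting point matters.

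## 1. Introduction

Retailers, restaurants and software vendors routinely sell products in packages. Pricing a package requires knowing what customers would pay for its components, but a sales record shows only that one offer was preferred to the others. It locates the customer's valuations in a polyhedron.

Chen et al. (2022) model the valuations as Gaussian and estimate the parameters with a Monte Carlo expectation–maximization (EM) algorithm. Their Theorem 1 concerns the population EM update for the mean, with known covariance and a common menu. It states that if choices retain a fraction $\epsilon$ of the information in every direction, the error shrinks by the factor $1-\epsilon/2$ in some neighborhood of the true mean.

A seller cannot check that a starting point lies in this neighborhood. The theorem also leaves out sampling and simulation, and the authors list the Monte Carlo error and the convergence error as open questions. This paper makes three contributions.

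- **A sharp global rate.** Under the same assumption, and for any distribution of menus, EM contracts on the whole space (Theorem 1). The rate depends on neither the starting point nor the number of products. Its worst-case order is $\epsilon^2/\log(J+1)$, and the local factor is valid up to a radius of order $1/\sqrt{\log(e/\epsilon)}$. Explicit bundle menus show that neither order can be improved (Theorem 2).
- **Finite samples and simulation.** EM converges globally and linearly on every dataset with a unique maximum likelihood estimate (Proposition 2). We bound the sampling error and the Monte Carlo error, for any number of draws per customer (Theorem 3).
- **Unknown covariance.** EM still converges globally when it also estimates the scale of the covariance (Theorem 4). With two unknown variances it can converge to a wrong answer, even under the identifying price design of Chen et al. (Proposition 3).

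## 2. Literature Review

Our work belongs to the convergence theory of EM. Dempster et al. (1977) express the asymptotic rate through the fraction of missing information, and Wu (1983) studies convergence to stationary points. Balakrishnan et al. (2017) give the conditions for local contraction that Chen et al. (2022) adapt. Kunstner et al. (2021) view EM as mirror descent and obtain linear rates when the missing information is uniformly bounded. Caprio and Johansen (2024) assume a log-Sobolev inequality instead. These last two conditions concern all parameter values that the algorithm may visit, whereas we assume information at the true parameter only. For simulated E-steps, Nielsen (2000) gives an asymptotic theory. Frazier et al. (2026) give finite-sample bounds for a related stochastic gradient method under strong concavity.

A second stream studies Gaussian estimation from *coarse* data, where each sample is reported as a cell of a partition. Fotakis et al. (2021) observe that the log-likelihood is concave in the mean when the cells are convex. Kalavasis et al. (2026) characterize the identifiable convex partitions and give a polynomial-time stochastic gradient algorithm. Neither paper analyzes the rate of EM. Concavity already implies that EM with known covariance converges to a unique maximizer from any start, so we claim no novelty for that qualitative fact. Concavity gives no contraction factor that is uniform over starting points. To our knowledge, such a factor and its optimal order are new.

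Our proofs borrow from Gaussian geometry. The convexity in Lemma 2 is known: it is a case of the result of Ishige et al. (2020) on the heat flow, and we derive it from Ehrhard (1983). Lemma 3, which we prove using Caffarelli's (2000) contraction theorem, appears to be new. It plays the role that self-concordance plays for logistic regression in Bach (2010), whose localization argument we follow. We also use the drift method of Hajek (1982) and the reparametrization of Burridge (1981) and Pratt (1981).

## 3. Bundle Sales Data and Estimation

### 3.1. The Estimation Problem

There are $I$ products. A *menu* lists between $1$ and $J$ distinct nonzero bundles $x_j\in\{0,1\}^I$ with finite prices $p^j$. No purchase is encoded by $x_0=0$ and $p^0=0$. A customer's valuation vector is $V\sim\mathcal N(\mu^*,\Sigma^*)$, with $\Sigma^*\succ0$, independent of the menu. She chooses $j$ when $V$ lies in the incentive-compatible (IC) polyhedron

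$$R^j=\{v:\ x_j\cdot v-p^j\ge x_{j'}\cdot v-p^{j'}\ \text{ for all } j'\}.$$

These polyhedra partition $\mathbb R^I$ up to a null set. Each has interior points, for example large multiples of $2x_j-\mathbf 1$. The seller observes the menu and the choice, and hence the polyhedron $R$ that contains $V$.

Until Section 5.2 the covariance is known. We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation under $\mathcal N(\mu,\Sigma^*)$, and set

$$\ell_R(\mu)=-\log\mathbb P_\mu(R),\qquad \|a\|=\big(a^\top(\Sigma^*)^{-1}a\big)^{1/2}.$$

### 3.2. The EM Algorithm

Let the menu be drawn from an arbitrary distribution. The population loss and EM operator are

$$\mathcal L(\mu)=\mathbb E\,\ell_R(\mu),\qquad M(\mu)=\mathbb E\big[\,\mathbb E_\mu[V\mid V\in R]\,\big],\tag{1}$$

where the outer expectation is over the observed polyhedron. For a dataset $R_1,\dots,R_N$, we replace it by the sample average and write $\hat{\mathcal L}$ and $\hat M$.

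*Monte Carlo EM* draws $L$ fresh independent samples from $\mathcal N(\mu^{(t)},\Sigma^*)$ conditioned on each $R_n$. It takes $\mu^{(t+1)}$ to be the average of these $NL$ samples.

## 4. Theoretical Properties

### 4.1. Identifiability

Let $V'=(\Sigma^*)^{-1/2}(V-\mu^*)$ and $F=\operatorname{Var}(\mathbb E[V'\mid\text{menu, choice}])$. The matrix $F$ is the Fisher information of one transaction in whitened coordinates, and $0\preceq F\preceq\mathbf I$.

**Assumption 1.** $\lambda_{\min}(F)\ge\epsilon$ for some $\epsilon\in(0,1]$.

For a common menu this is Assumption 1 of Chen et al. (2022). The next result shows that it is also necessary for recovering $\mu^*$. It is the bundle form of the criterion of Kalavasis et al. (2026, Theorem 3.1).

**Proposition 1.** *Assumption 1 holds for some $\epsilon$ if and only if no vector $w\ne0$ is almost surely orthogonal to all offered bundles. If it fails, the mean is not identifiable.*

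### 4.2. Convergence of the EM Algorithm

Define

$$r_\epsilon=\frac1{10\sqrt{\log(e/\epsilon)}}.$$

**Theorem 1 (Global contraction).** *Under Assumption 1, every $\mu\in\mathbb R^I$ satisfies, with $r=\|\mu-\mu^*\|$,*

$$\|M(\mu)-\mu^*\|\le r-\max\Big\{\frac\epsilon2\min(r,r_\epsilon),\ \frac{\epsilon^2\,r}{640\log(J+1)}\Big\}.$$

*In particular, from every starting point,*

$$\|\mu^{(t)}-\mu^*\|\le\Big(1-\frac{\epsilon^2}{640\log(J+1)}\Big)^t\,\|\mu^{(0)}-\mu^*\|,$$

*and the factor improves to $1-\epsilon/2$ once the error is at most $r_\epsilon$.*

We outline the argument; all proofs are in the appendix. After whitening, EM is gradient descent on the convex function $\mathcal L$, and one step reduces the error by at least $(\mathcal L(\mu)-\mathcal L(\mu^*))/(2r)$. We therefore need quadratic growth of $\mathcal L$, while convexity provides only linear growth. Near $\mu^*$, we show that the Hessian changes by at most a factor of two within distance $r_\epsilon$. Far from $\mu^*$, we use the convexity of $\sqrt{\ell_R}$ to extend local growth to quadratic growth. This extension costs a factor of the order of the entropy of a choice, which is at most $\log(J+1)$.

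**Remark 1 (The norm).** Chen et al. state their theorem in the Euclidean norm, which is a multiple of $\|\cdot\|$ when $\Sigma^*$ is spherical. For general $\Sigma^*$ the Euclidean statement needs this change of norm. Sell two products separately at their mean valuations, with correlation $1/2$ and standard deviations $\sigma_1,\sigma_2$. The whitened polyhedra are sectors with angles $2\pi/3$ and $\pi/3$. Two opposite sectors of angle $\vartheta$ contribute $(1-\cos\vartheta)/\vartheta$ to $F$ along their bisector, so $F$ has eigenvalues $9/(4\pi)$ and $6/(4\pi)$. It follows that $\partial M_1/\partial\mu_2=-3\sigma_1/(8\pi\sigma_2)$ at $\mu^*$. If $\sigma_1=10\sigma_2$, one step can increase an arbitrarily small Euclidean error. Our bounds on $\mu^{(t)}$ hold in the Euclidean norm with the prefactor $\sqrt{\lambda_{\max}(\Sigma^*)/\lambda_{\min}(\Sigma^*)}$.

### 4.3. Optimality of the Bounds

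One might expect a rate of order $\epsilon$ everywhere. The following example shows why this fails.

**Example 1.** A customer may buy at most one of two products, each priced at its mean valuation. The two surpluses are $X-\gamma Z$ and $-X-\gamma Z$, where $X,Z$ are independent standard normals and $\gamma$ is small. The no-purchase region is the thin wedge $|X|\le\gamma Z$. It has probability of order $\gamma$ and supplies almost all the information about $Z$, so $\epsilon$ is of order $\gamma$. Now start EM at a large distance $r$ along the axis of the wedge. No-purchases are compatible with this point and stop pulling it back. The two purchase regions are only about $\gamma r$ away. The loss is thus of order $\gamma^2r^2$, and the rate is of order $\epsilon^2$.

Repeating this example over several pairs of products produces the factor $\log(J+1)$.

**Theorem 2 (Matching lower bounds).**

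*(a) For all sufficiently small $\epsilon$, there is a one-product instance with $F=\epsilon$ and a point $\mu$ with $\|\mu-\mu^*\|\le30\,r_\epsilon$ such that $\|M(\mu)-\mu^*\|>(1-\epsilon/2)\|\mu-\mu^*\|$.*

*(b) Let $n\ge1$ and $J=3^n-1$. For all sufficiently small $\epsilon$, there is an instance with $\lambda_{\min}(F)=\epsilon$ and a starting point $\mu^{(0)}\neq\mu^*$ such that*

$$\|\mu^{(t)}-\mu^*\|\ge\tfrac12\|\mu^{(0)}-\mu^*\|\qquad\text{for all }t\le\frac{\log(J+1)}{1600\,\epsilon^2}.$$

*The instance has two menus. For $J=2$, one common menu suffices.*

## 5. Extensions

### 5.1. Finite Samples and Monte Carlo Simulation

Our first result does not assume that the data come from the model.

**Proposition 2 (Every dataset).** *Suppose $\hat{\mathcal L}$ has a unique minimizer $\hat\mu$. Then $\nabla^2\hat{\mathcal L}(\hat\mu)\succeq\hat\epsilon\,(\Sigma^*)^{-1}$ for some $\hat\epsilon\in(0,1]$. For any such $\hat\epsilon$ and every $\mu$, with $r=\|\mu-\hat\mu\|$,*

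$$\|\hat M(\mu)-\hat\mu\|\le r-\max\Big\{\frac{\hat\epsilon}2\min(r,r_{\hat\epsilon}),\ \frac{\hat\epsilon^2r_{\hat\epsilon}^2\,r}{128(\hat{\mathcal L}(\hat\mu)+1)}\Big\}.$$

Now let $N$ independent customers face arbitrary fixed menus, which may all be different. Define $\mathcal L$ and $F$ by drawing one of these menus uniformly at random.

**Theorem 3 (Sampling and simulation errors).** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, let $\delta\in(0,1)$, and put*

$$k=2I+\log\frac3\delta,\qquad\kappa=\frac{\epsilon^2}{C\log(e/\epsilon)\log(J+1)}.$$

*If $N\ge Ck\log(e/\epsilon)/\epsilon$, then with probability at least $1-\delta$ the dataset satisfies (a)–(c).*

*(a) $\hat{\mathcal L}$ has a unique minimizer $\hat\mu$, and $\|\hat\mu-\mu^*\|\le64\sqrt{k/(\epsilon N)}$.*

*(b) For every $\mu$, with $r=\|\mu-\hat\mu\|$,*

$$\|\hat M(\mu)-\hat\mu\|\le r-\max\Big\{\frac\epsilon8\min(r,r_{\epsilon/4}),\ \kappa r\Big\}.$$

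*(c) Fix any $L\ge1$, any $\mu^{(0)}$, and any $t\ge\frac2\kappa\log\big(1+2NL\|\mu^{(0)}-\hat\mu\|^2/\delta\big)$. With probability at least $1-\delta$ over the simulation, Monte Carlo EM satisfies*

$$\|\mu^{(t)}-\hat\mu\|\le30\sqrt{\frac k{\epsilon NL}}.$$

With $L=1$, the bound on the simulation error is already of the same order as the bound on the sampling error. The slow global rate affects only the number of iterations, not the final accuracy.

### 5.2. Unknown Covariance

Suppose first that the covariance is $\sigma^2\Sigma_0$, where $\Sigma_0\succ0$ is known and the M-step maximizes over both $\mu$ and $\sigma>0$.

**Theorem 4 (Unknown scale).** *Consider a finite dataset, or a population with finitely many menus. If the loss has a unique minimizer in $(\mu,\sigma)$, then EM converges to it from every starting point.*

For a population, the hypothesis says exactly that the true $(\mu,\sigma)$ is identifiable. When $I=1$, the theorem covers the full model with unknown mean and variance.

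The result does not extend to two variances. Chen et al. (2022, Proposition 1) prove that $(\mu,\Sigma)$ is identifiable if the products are sold separately at regular prices and each product is also promoted alone. The following instance satisfies this condition.

**Example 2.** Let $\mu^*=(50,50)$ and $\Sigma^*=\operatorname{diag}(12^2,5^2)$. Three menus have probability $(1-\eta)/3$ each: separate selling at prices $(45,45)$, separate selling at $(40,45)$, and the two-product bundle alone at $74$. Separate selling at $(45,40)$ has probability $\eta$.

**Proposition 3.** *In Example 2, for all sufficiently small $\eta>0$, population EM for $(\mu,\Sigma)$ converges to a point other than $(\mu^*,\Sigma^*)$ from a nonempty open set of starting points. This holds whether $\Sigma$ is unrestricted or constrained to be diagonal.*

## 6. Conclusion

With known covariance, EM for bundle sales data contracts globally whenever the mean is identifiable. Its worst-case rate is of order $\epsilon^2/\log(J+1)$, and the local factor $1-\epsilon/2$ holds up to a radius of order $1/\sqrt{\log(e/\epsilon)}$. Global convergence survives sampling, simulation and one unknown scale parameter, but not two unknown variances.

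Three questions remain open. The global rate $\kappa$ in Theorem 3 is smaller than the population rate by a factor of order $\log(e/\epsilon)$, and we have not shown that this loss is necessary. Our bounds count iterations and draws, and leave out the cost of producing a draw. Finally, we do not know which menus make EM with a fully unknown covariance converge globally.

## Appendix A. Proofs

### A.1. Identifiability

**Proof of Proposition 1.** If such a $w$ exists, the choice probabilities are constant on the line $\mu^*+\mathbb Rw$. The mean is then not identifiable, and the Fisher information is singular.

Conversely, let $u$ be a Euclidean unit vector with $u^\top Fu=0$. Put $w=(\Sigma^*)^{1/2}u$ and $S=u\cdot V'$, and let $x_c$ be the chosen bundle. Then $\mathbb E[S\mid\text{menu, choice}]=0$, so $\mathbb E[S\,(w\cdot x_c)]=0$.

Write $V=V_\perp+Sw$, where $V_\perp$ is independent of the standard normal $S$. Given $V_\perp$ and the menu, $w\cdot x_c$ is the slope at $S$ of the convex function $s\mapsto\max_j\{x_j\cdot(V_\perp+sw)-p^j\}$. This slope increases from $\min_jw\cdot x_j$ to $\max_jw\cdot x_j$. Its covariance with $S$ is therefore nonnegative, and is positive unless these two numbers are equal. Since $x_0=0$, almost surely $w\cdot x_j=0$ for all $j$. ∎

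### A.2. Preliminaries

EM commutes with affine changes of variables. In Sections A.2–A.5 we therefore take $\mu^*=0$ and $\Sigma^*=\mathbf I$, so that $\|\cdot\|$ is Euclidean. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

In this subsection, the expectation in (1) may be over any distribution of IC polyhedra for which $\mathcal L$ is finite. The results thus apply to populations and to datasets. The derivative bounds below justify differentiating under this expectation.

**Lemma 1.** *We have $\nabla\ell_R(\mu)=\mu-\mathbb E_\mu[V\mid R]$ and $\nabla^2\ell_R(\mu)=\mathbf I-\operatorname{Var}_\mu(V\mid R)$. Moreover $0\preceq\nabla^2\ell_R\preceq\mathbf I$. Hence $M(\mu)=\mu-\nabla\mathcal L(\mu)$ and $0\preceq\nabla M\preceq\mathbf I$.*

**Proof.** The formulas follow by differentiating the Gaussian integral. By Prékopa (1973), marginals of log-concave functions are log-concave, so $\ell_R$ is convex. ∎

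**Lemma 2.** *The function $\sqrt{2\ell_R}$ is convex and $1$-Lipschitz, and $\sqrt{\mathcal L}$ is convex.*

**Proof.** Ehrhard (1983) shows that $A\mapsto\Phi^{-1}(\mathbb P_0(A))$ is concave under Minkowski combinations of convex sets. Applied to translates of $R$, this makes $\mu\mapsto\Phi^{-1}(\mathbb P_\mu(R))$ concave. It thus suffices to show that the decreasing function $\sqrt G$ is convex, where $G=-\log\Phi$.

The normal hazard rate is strictly increasing and convex (Sampford 1953), which means $G''>0$ and $G'''\le0$. Convexity of $\sqrt G$ is equivalent to $K:=2G-(G')^2/G''\ge0$. We have $K'=(G')^2G'''/(G'')^2\le0$. Also $(G')^2/G''=\phi(y)/(y\Phi(y)+\phi(y))$ at the point $y$, so $K(+\infty)=0$. Hence $K\ge0$.

By Lemma 1, $0\le\ell_R(\mu-\nabla\ell_R(\mu))\le\ell_R(\mu)-\frac12\|\nabla\ell_R(\mu)\|^2$. This is the Lipschitz bound. Finally, $\sqrt{\mathcal L}$ is an $L^2$ norm of nonnegative convex functions, so it is convex. ∎

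**Lemma 3 (Stability of the information).** *For a unit vector $v$, let $h(\mu)=v^\top\nabla^2\mathcal L(\mu)v$. Then*

$$\|\nabla h\|\le6h\sqrt{\log(e/h)},\tag{2}$$

*where the right side is $0$ at $h=0$. Consequently $h$ is either positive everywhere or zero everywhere. If $\nabla^2\mathcal L(\bar\mu)\succeq\epsilon\mathbf I$ and $\|\mu-\bar\mu\|\le r_\epsilon$, then*

$$\tfrac12\nabla^2\mathcal L(\bar\mu)\preceq\nabla^2\mathcal L(\mu)\preceq2\nabla^2\mathcal L(\bar\mu).$$

**Proof.** The function $y\sqrt{\log(e/y)}$ is increasing and concave on $[0,1]$. By Jensen's inequality, it suffices to prove (2) for one polyhedron $R$. By translation we may take $\mu=0$.

*Step 1: transport.* Let $Z$ be standard normal in $\mathbb R^I$. Caffarelli's theorem states that a law with a log-concave density relative to that of $Z$ is the law of $T(Z)$, where $T$ is the $1$-Lipschitz gradient of a convex function. The density may vanish outside a convex set (Caffarelli 2000; Fathi et al. 2020). Apply this to the law of $Z$ conditioned on $R$, and put $X=T(Z)$. Almost everywhere, $\nabla T$ is symmetric and $0\preceq\nabla T\preceq\mathbf I$.

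Fix a unit vector $u$, write $Z_v=v\cdot Z$ and $Z_u=u\cdot Z$, and define the following functions of $Z$:

$$g=Z_v-v\cdot(X-\mathbb EX),\qquad U=u\cdot(X-\mathbb EX),\qquad a=\partial_vg.$$

Both $g$ and $U$ are centered, and $U$ is $1$-Lipschitz. Since $\nabla g=(\mathbf I-\nabla T)v$,

$$\|\nabla g\|^2\le a\le1,\qquad\partial_vU=u\cdot v-\partial_ug.$$

Let $\bar a=\mathbb Ea$. The Gaussian Poincaré inequality gives $\mathbb Eg^2\le\bar a$, and integration by parts gives $\mathbb E[Z_vg]=\bar a$. Therefore

$$h=1-\mathbb E(Z_v-g)^2=2\bar a-\mathbb Eg^2\ge\bar a.\tag{3}$$

*Step 2: the third cumulant.* The derivative of a variance in an exponential family is a third cumulant, so $u\cdot\nabla h=-\mathbb E[(Z_v-g)^2U]$. Gaussian integration by parts yields

$$\mathbb E[Z_v^2U]=\mathbb E[Z_v\partial_vU]=-\mathbb E[Z_v\partial_ug]=-\mathbb E[(Z_uZ_v-u\cdot v)g]=-\mathbb E[Z_ua],$$

$$\mathbb E[Z_vgU]=\mathbb E[aU]+\mathbb E[g\,\partial_vU]=\mathbb E[aU]-\mathbb E[g\,\partial_ug].$$

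Hence

$$u\cdot\nabla h=\mathbb E[aZ_u]+2\mathbb E[aU]-2\mathbb E[g\,\partial_ug]-\mathbb E[g^2U].\tag{4}$$

*Step 3: the four terms.* If $\bar a=0$, then $a=g=0$ and (4) vanishes. Suppose $\bar a>0$. By Gaussian concentration, each $Y\in\{\pm Z_u,\pm U\}$ satisfies $\mathbb Ee^{\lambda Y}\le e^{\lambda^2/2}$. Jensen's inequality for the density $a/\bar a$ gives

$$\exp(\lambda\mathbb E[aY]/\bar a)\le\mathbb E[ae^{\lambda Y}]/\bar a\le e^{\lambda^2/2}/\bar a.$$

Optimizing over $\lambda>0$, we get $\mathbb E[aY]\le\bar a\sqrt{2\log(1/\bar a)}$.

Cauchy–Schwarz gives $|\mathbb E[g\,\partial_ug]|\le\mathbb E[|g|\,\|\nabla g\|]\le\bar a$. For the last term we use the Gaussian covariance identity (Bobkov et al. 2001), in which $Z'$ is an independent copy of $Z$:

$$\operatorname{Cov}(f,U)=\int_0^1\mathbb E\big[\nabla f(Z)\cdot\nabla U(sZ+\sqrt{1-s^2}Z')\big]\,ds.$$

With $f=g^2$, it gives $|\mathbb E[g^2U]|\le\mathbb E\|\nabla(g^2)\|\le2\bar a$. Altogether,

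$$|u\cdot\nabla h|\le\bar a\big(3\sqrt{2\log(1/\bar a)}+4\big)\le\sqrt{34}\;\bar a\sqrt{\log(e/\bar a)}.$$

Together with (3), this proves (2).

*Step 4: integration.* By (2), the gradient of $\sqrt{\log(e/h)}$ has norm at most $3$ wherever $h>0$. Thus $h$ cannot reach zero along a segment on which it starts positive. If $h(\bar\mu)\ge\epsilon$ and $\|\mu-\bar\mu\|\le r_\epsilon$, then

$$|\log h(\mu)-\log h(\bar\mu)|\le6r_\epsilon\sqrt{\log(e/\epsilon)}+9r_\epsilon^2\le0.69<\log2.\qquad∎$$

**Lemma 4.** *Let $\bar\mu$ minimize $\mathcal L$, and suppose $\nabla^2\mathcal L(\bar\mu)\succeq\epsilon\mathbf I$. Put $H=\mathcal L(\bar\mu)$. For a unit vector $u$ and $r>0$, let $\mu=\bar\mu+ru$ and $D(r)=\mathcal L(\mu)-H$.*

*(i) $\|M(\mu)-\bar\mu\|\le r-\frac\epsilon2\min(r,r_\epsilon)$.*

*(ii) $\|M(\mu)-\bar\mu\|\le r-D(r)/(2r)$.*

*(iii) If $0<s\le r$ and $D(s)\ge\Delta>0$, then $D(r)\ge\dfrac{r^2}{s^2}\cdot\dfrac{\Delta^2}{4H+2\Delta}$.*

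**Proof.** We have $M(\mu)-\bar\mu=rAu$, where $A$ is the average of $\nabla M$ over the segment from $\bar\mu$ to $\mu$. Lemma 1 gives $0\preceq\nabla M\preceq\mathbf I$ everywhere. Lemma 3 gives $\nabla M\preceq(1-\epsilon/2)\mathbf I$ on the initial part of length $\min(r,r_\epsilon)$. This proves (i).

Since $A^2\preceq A$ and $\mathcal L$ is convex,

$$\|M(\mu)-\bar\mu\|^2\le r^2u^\top Au=r^2-r\,u\cdot\nabla\mathcal L(\mu)\le r^2-D(r),$$

which implies (ii).

By Lemma 2, $\sqrt{H+D(r)}\ge\sqrt H+\frac rs(\sqrt{H+\Delta}-\sqrt H)$. Squaring and using $(\sqrt{H+\Delta}+\sqrt H)^2\le4H+2\Delta$ gives (iii). ∎

### A.3. EM Convergence

**Proof of Theorem 1.** Write $\Gamma=\log(J+1)\ge\log2$ and $\ell_0=\ell_R(0)$. We have $\nabla\mathcal L(0)=0$, and $\nabla^2\mathcal L(0)=F$ by the law of total variance. By Lemma 4(i) and (ii), it suffices to show that, for each unit vector $u$,

$$D(r)\ge\frac{\epsilon^2r^2}{320\,\Gamma}\qquad\text{for all }r>0.\tag{5}$$

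A menu has at most $J+1$ polyhedra. Hence $H=\mathbb E\ell_0\le\Gamma$ and $\mathbb P(\ell_0>\Gamma+s)\le e^{-s}$ for $s\ge0$. The tail bound gives $(\mathbb E\ell_0^2)^{1/2}\le\Gamma+\sqrt2$. Define

$$b=u\cdot\mathbb E_0[V\mid R],\qquad d(r)=\ell_R(ru)-\ell_0+br.$$

Then $\mathbb Eb=0$ and $\mathbb Eb^2\ge\epsilon$, and $\mathbb Eb^4\le3$ by Jensen's inequality. By Lemma 1, $0\le d(r)\le r^2/2$, and $\mathbb Ed(r)=D(r)$. At least one of the positive and negative parts $b_+,b_-$ has second moment at least $\epsilon/2$.

*Case 1: $\mathbb Eb_-^2\ge\epsilon/2$.* When $b<0$, the tangent bound for the convex function $\sqrt{\ell_R}$ reads $\sqrt{\ell_R(ru)}\ge\sqrt{\ell_0}+r|b|/(2\sqrt{\ell_0})$. Squaring gives $d(r)\ge r^2b_-^2/(4\ell_0)$, which also holds trivially when $b\ge0$. Applying Cauchy–Schwarz twice,

$$\mathbb E\frac{b_-^2}{\ell_0}\ge\frac{(\mathbb Eb_-^2)^2}{\mathbb E[b^2\ell_0]}\ge\frac{\epsilon^2/4}{\sqrt3\,(\Gamma+\sqrt2)}\ge\frac{\epsilon^2}{24\,\Gamma}.$$

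Thus $D(r)\ge\epsilon^2r^2/(96\Gamma)$, and (5) holds.

*Case 2: $\mathbb Eb_+^2\ge\epsilon/2$.* The likelihood ratio $\mathbb P_{ru}(R)/\mathbb P_0(R)=e^{br-d(r)}$ has mean one. Since $e^y\ge1+y+y_+^2/2$, we obtain $\mathbb E(br-d(r))_+^2\le2D(r)$. Also $\mathbb Ed(r)^2\le r^2D(r)/2$. Taking $L^2$ norms in $rb_+\le(br-d(r))_++d(r)$ gives

$$r\sqrt{\epsilon/2}\le(1+r/2)\sqrt{2D(r)},\qquad\text{that is,}\qquad D(r)\ge\frac{\epsilon r^2}{(2+r)^2}.$$

This proves (5) for $r\le2$, and it shows $D(2)\ge\epsilon/4$. For $r\ge2$, Lemma 4(iii) gives

$$D(r)\ge\frac{r^2}4\cdot\frac{\epsilon^2/16}{4\Gamma+\epsilon/2}=\frac{\epsilon^2r^2}{256\Gamma+32\epsilon}\ge\frac{\epsilon^2r^2}{320\,\Gamma}.\qquad∎$$

### A.4. Lower Bounds

**Proof of Theorem 2(a).** Price the product $s>2$ standard deviations above its mean, and let $q=1-\Phi(s)$. Since $\phi(s)\ge sq$,

$$\epsilon:=F=\frac{\phi(s)^2}{q(1-q)}\ge s\phi(s)\ge s^2q.$$

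Start at $-r$, where $r=4/s$. The error decreases by $\mathcal L'(0)-\mathcal L'(-r)$. Purchases contribute at most $qr$ to this quantity, by Lemma 1. The no-purchase loss is increasing and has derivative $\phi(s)/(1-q)$ at zero, so no-purchases contribute at most $\phi(s)$. The decrease is thus at most $\epsilon r(s^{-2}+1/4)<\epsilon r/2$.

As $s\to\infty$, $\epsilon$ tends to zero continuously and $\log(e/\epsilon)\sim s^2/2$. Hence $r/r_\epsilon\to20\sqrt2<30$. ∎

**Proof of Theorem 2(b).** *Step 1: construction.* Let $Z,W,X_1,\dots,X_n$ be standard normal, and let $\xi$ be standard normal on the hyperplane $\mathbf 1^\perp\subset\mathbb R^n$, all independent. Put $Y_i=Z+\xi_i$. There are $2n+1$ products, labeled $0$ and $(i,\pm)$. For a small $\gamma>0$, their centered valuations are $W$ and $\pm X_i-\gamma Y_i$. This linear map is invertible, so we may use $V'=(Z,W,X,\xi)$ as whitened coordinates. Let $e_Z$ be the unit vector of the $Z$ coordinate.

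Every bundle is priced at its mean valuation. Two menus are equally likely.

- Menu A offers the $3^n-1$ nonempty bundles that omit product $0$ and contain at most one product from each pair. The customer decides pair by pair, and skips pair $i$ when $|X_i|\le\gamma Y_i$.
- Menu B offers the $n$ bundles $\{0,(i,+),(i,-)\}$, with surpluses $W-2\gamma Y_i$.

*Step 2: EM is slow.* Every IC polyhedron $R$ is a convex cone, and it contains a point $q$ with $\|q-e_Z\|\le2\gamma\sqrt n$. For menu A, modify $e_Z$ by setting $X_i=\gamma$, $-\gamma$ or $0$ according to the choice in pair $i$. For menu B, set $W=2\gamma$.

Since $R+rq\subseteq R$ for $r>0$, we have $\ell_R(rq)\le\ell_R(0)$. The Lipschitz bound in Lemma 2 then gives, for large $r$,

$$\mathcal L(re_Z)\le2\mathcal L(0)+4n\gamma^2r^2\le5n\gamma^2r^2.$$

Start at $\mu^{(0)}=re_Z$. By Lemma 1, each step lowers $\mathcal L\ge0$ by at least half the squared step length. By Cauchy–Schwarz,

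$$\|\mu^{(t)}-\mu^{(0)}\|^2\le2t\,\mathcal L(\mu^{(0)})\le10\,tn\gamma^2r^2.$$

The error therefore stays at least $r/2$ for all $t\le1/(40n\gamma^2)$.

*Step 3: the least informative direction.* The matrix $F$ is continuous in $\gamma$. As $\gamma\to0$, the polyhedra of menu A converge to null sets or to the orthants of $X$. Those of menu B converge to $\{W<0\}$ and to the sets $\{W>0,\ \xi_i=\min_j\xi_j\}$. A polyhedron contributes at most $\mathbb E[V'V'^\top\mathbf 1_R]$ to $F$, so the contributions of the vanishing ones tend to zero.

Thus $F\to F_0$, where the range of $F_0$ is spanned by the conditional means of the limiting sets. The orthants span the $X$ coordinates, and $\{W<0\}$ gives the $W$ coordinate. For $n\ge2$, the remaining sets add the projections of the $n$ coordinate vectors onto $\mathbf 1^\perp$. So the kernel of $F_0$ is $\mathbb Re_Z$. It follows that $\epsilon:=\lambda_{\min}(F)\to0$, and a corresponding unit eigenvector $u$ satisfies $|u\cdot e_Z|\to1$.

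*Step 4: the size of $\epsilon$.* Let $B$ be the indicator that menu A is offered and some pair is skipped. Sign changes of $W$ and of each $X_i$, and permutations of the pairs, preserve $B$. Hence $\mathbb E[V'B]=\mathbb E[ZB]\,e_Z$. Since $B$ is observed, Cauchy–Schwarz gives

$$\epsilon=u^\top Fu\ge(u\cdot e_Z)^2\,\frac{(\mathbb E[ZB])^2}{\mathbb EB}.$$

Given $(Z,\xi)$, the pairs are skipped independently, with probabilities $2\Phi(\gamma(Y_i)_+)-1=\sqrt{2/\pi}\,\gamma(Y_i)_++O(\gamma^3|Y_i|^3)$. Let $\omega^2=\operatorname{Var}Y_i=2-1/n$. Then $\mathbb E(Y_i)_+=\omega/\sqrt{2\pi}$ and $\mathbb E[Z(Y_i)_+]=1/2$. For fixed $n$,

$$\mathbb EB=\frac{n\gamma\omega}{2\pi}+O(\gamma^2),\qquad\mathbb E[ZB]=\frac{n\gamma}{2\sqrt{2\pi}}+O(\gamma^2).$$

Therefore $\epsilon\ge(1-o(1))\,n\gamma/(4\omega)\ge n\gamma/6$ for small $\gamma$, and

$$\frac1{40n\gamma^2}\ge\frac n{1440\,\epsilon^2}\ge\frac{\log(J+1)}{1600\,\epsilon^2}.$$

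By continuity, $\epsilon$ takes all sufficiently small positive values. For $n=1$ the same argument applies with product $0$ and menu B removed, which is Example 1. ∎

### A.5. Finite Samples and Monte Carlo Simulation

**Proof of Proposition 2.** Suppose $v^\top\nabla^2\hat{\mathcal L}(\hat\mu)v=0$ for a unit vector $v$. By Lemma 3 this second derivative vanishes everywhere, so $\hat{\mathcal L}$ is constant on $\hat\mu+\mathbb Rv$. This contradicts uniqueness, so $\hat\epsilon$ exists.

Lemma 4(i) gives the first term of the maximum, which is the larger one when $r\le r_{\hat\epsilon}$. Lemma 3 gives $D(r_{\hat\epsilon})\ge\hat\epsilon r_{\hat\epsilon}^2/4$. For $r\ge r_{\hat\epsilon}$, Lemma 4(iii) then yields $D(r)\ge\hat\epsilon^2r_{\hat\epsilon}^2r^2/(64(H+1))$, where $H=\hat{\mathcal L}(\hat\mu)$. Lemma 4(ii) completes the proof. ∎

**Proof of Theorem 3.** Put $\lambda=\sqrt{k/N}$, $b_n=-\nabla\ell_{R_n}(0)$ and $\bar b=N^{-1}\sum_nb_n$. For $C$ large enough, $64\lambda/\sqrt\epsilon<r_{\epsilon/4}$.

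*Step 1: three events.* We claim that each of the following fails with probability at most $\delta/3$:

$$\nabla^2\hat{\mathcal L}(0)\succeq F/2,\qquad\hat{\mathcal L}(0)\le\log(J+1)+1,\qquad\|F^{-1/2}\bar b\|\le8\lambda.\tag{6}$$

For the first we use the matrix Chernoff bound (Tropp 2012). If independent $I\times I$ matrices satisfy $0\preceq A_n\preceq c\mathbf I$ and $\sum_n\mathbb EA_n=N\mathbf I$, then $\lambda_{\min}(\sum_nA_n)\le N/2$ with probability at most $Ie^{-N/(8c)}$. Take $A_n=F^{-1/2}\nabla^2\ell_{R_n}(0)F^{-1/2}$ and $c=1/\epsilon$.

For the second, $\mathbb Ee^{\ell_{R_n}(0)/2}$ is the sum of the square roots of the choice probabilities, so it is at most $\sqrt{J+1}$. Markov's inequality bounds the failure probability by $e^{-N/2}$.

For the third, let $\|w\|\le r_\epsilon$ and $d_n=\ell_{R_n}(w)-\ell_{R_n}(0)+b_n\cdot w\in[0,1]$. As in Section A.3, $\mathbb Ee^{b_n\cdot w-d_n}=1$. By Cauchy–Schwarz,

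$$\mathbb Ee^{b_n\cdot w/2}\le(\mathbb Ee^{d_n})^{1/2}\le(1+2\mathbb Ed_n)^{1/2}\le e^{\mathbb Ed_n}.$$

Multiplying over $n$ and applying Lemma 3 to $\mathcal L$,

$$\mathbb Ee^{N\bar b\cdot w/2}\le e^{N(\mathcal L(w)-\mathcal L(0))}\le e^{Nw^\top Fw}.$$

Taking $w=\lambda F^{-1/2}u$ for a unit vector $u$ gives $\mathbb P(u\cdot F^{-1/2}\bar b>4\lambda)\le e^{-k}$. A union bound over a $1/2$-net of the sphere with at most $5^I$ points proves the claim. From now on we assume (6).

*Step 2: parts (a) and (b).* By Lemma 3, $\nabla^2\hat{\mathcal L}\succeq F/4$ on the ball $\|w\|\le r_{\epsilon/2}$. On this ball,

$$\hat{\mathcal L}(w)-\hat{\mathcal L}(0)\ge\|F^{1/2}w\|\big(\tfrac18\|F^{1/2}w\|-8\lambda\big).$$

The right side is positive when $\|w\|>64\lambda/\sqrt\epsilon$, and in particular on the boundary. By convexity, $\hat{\mathcal L}$ has a unique minimizer $\hat\mu$, and $\|\hat\mu\|\le64\lambda/\sqrt\epsilon$. This is (a). Part (b) follows from Proposition 2 with $\hat\epsilon=\epsilon/4$ and $\hat{\mathcal L}(\hat\mu)\le\log(J+1)+1$.

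*Step 3: the simulation noise.* Fix the dataset. Write $\mu^{(t+1)}=\hat M(\mu^{(t)})+\zeta$ and $s^2=1/(NL)$. Given the past, $\zeta$ is centered. The log moment generating function of a draw from $R_n$ has Hessian $\operatorname{Var}_{\mu^{(t)}+w}(V\mid R_n)\preceq\mathbf I$ at $w$. Hence, conditionally on the past,

$$\mathbb E\|\zeta\|^2\le Is^2,\qquad\mathbb Ee^{w\cdot\zeta}\le e^{s^2\|w\|^2/2},\qquad\mathbb Ee^{\theta\|\zeta\|^2}\le e^{2I\theta s^2}\quad(0\le\theta s^2\le\tfrac14).\tag{7}$$

The third bound follows by averaging the second over $w\sim\mathcal N(0,2\theta\mathbf I)$.

Let $\rho^2=96ks^2/\epsilon$, so that $\rho\le r_{\epsilon/4}$. Put $y_t=\|\mu^{(t)}-\hat\mu\|$ and $m_t=\|\hat M(\mu^{(t)})-\hat\mu\|$. By (b), $m_t\le y_t$ always, and

$$y_t^2-m_t^2\ge\max\{\epsilon\rho y_t/8,\ \kappa y_t^2\}\qquad\text{when }y_t>\rho.\tag{8}$$

*Step 4: reaching distance $\rho$.* The right side of (8) is at least $2Is^2$. So when $y_t>\rho$, the conditional mean of $y_{t+1}^2$ is at most $m_t^2+Is^2\le(1-\kappa/2)y_t^2$. Let $T$ be the first time that $y_t\le\rho$. For $t$ as in (c),

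$$\mathbb P(T>t)\le(1-\kappa/2)^t\,y_0^2/\rho^2\le\delta/2.$$

*Step 5: remaining close.* Let $S(\mu)=(\rho^2+\|\mu-\hat\mu\|^2)^{1/2}$, $\Psi_t=\exp(kS(\mu^{(t)})/\rho)$ and $\beta=k\epsilon/48$. We have $\|\nabla S\|\le1$ and $\nabla^2S\preceq\mathbf I/\rho$. Taylor's theorem, Cauchy–Schwarz and (7) give

$$\mathbb E[\Psi_{t+1}\mid\mu^{(t)}]\le\exp\Big(\frac k\rho S(\hat M(\mu^{(t)}))+\frac{(k^2+Ik)s^2}{\rho^2}\Big)\le\exp\Big(\frac k\rho S(\hat M(\mu^{(t)}))+\beta\Big).$$

If $y_t>\rho$, then by (8) the map $\hat M$ lowers $S$ by at least $(\epsilon\rho y_t/8)/(2\sqrt2\,y_t)\ge2\beta\rho/k$. If $y_t\le\rho$, it does not raise $S$, and $\Psi_t\le e^{\sqrt2k}$. In both cases,

$$\mathbb E[\Psi_{t+1}\mid\mu^{(t)}]\le e^{-\beta}\Psi_t+(e^\beta-e^{-\beta})e^{\sqrt2k}.$$

Conditioning on the value of $T$ and using induction, we obtain $\mathbb E[\Psi_t\mathbf 1_{T\le t}]\le(e^\beta+1)e^{\sqrt2k}\le2e^{3k/2}$. Therefore

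$$\mathbb P(y_t>3\rho,\ T\le t)\le2e^{-3k/2}\le\delta/2.$$

Since $3\sqrt{96}<30$, this and Step 4 prove (c). ∎

### A.6. Unknown Covariance

**Proof of Theorem 4.** After an affine change of variables, $\Sigma_0=\mathbf I$ and the minimizer is $(\mu,\sigma)=(0,1)$. Norms below are Euclidean.

Put $\nu=\mu/\sigma$ and $\tau=1/\sigma$. The probability of $R$ is $\mathbb P(Z+\nu\in\tau R)$ for a standard normal $Z$. The set $\{(z,\nu,\tau):\tau>0,\ z+\nu\in\tau R\}$ is convex. By Prékopa's theorem, the loss $\mathcal L$ is convex in $(\nu,\tau)$. Its minimizer $(0,1)$ is unique, so outside any ball around that point the excess loss is at least a positive multiple of the distance to it.

EM never increases the loss, so the iterates $(\nu,\tau)$ are bounded, and it suffices to show that the excess loss tends to zero. Suppose instead that it stays above some $\Delta>0$.

Consider a step $(\mu,\sigma)\mapsto(\mu',\sigma')$, and let $q=\sigma'^2/\sigma^2$. The imputed valuations have mean $\mu'$ and mean squared norm $I\sigma'^2+\|\mu'\|^2$. The loss falls by at least the gain in expected complete-data log-likelihood, which equals

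$$\frac{\|\mu'-\mu\|^2}{2\sigma^2}+\frac I2(q-1-\log q).$$

These gains are summable, so $(\mu'-\mu)/\sigma\to0$ and $q\to1$.

The gradient of $\mathcal L$ is the imputed expectation of the gradient of $\frac12\|\tau V-\nu\|^2-I\log\tau$. Thus

$$\nabla_\nu\mathcal L=\frac{\mu-\mu'}\sigma,\qquad\sigma\,\partial_\tau\mathcal L=I(\sigma'^2-\sigma^2)+\mu'\cdot(\mu'-\mu).\tag{9}$$

Since $\nu$ is bounded, (9) shows that $\nabla_\nu\mathcal L\to0$ and $\tau\,\partial_\tau\mathcal L\to0$. By convexity,

$$\Delta\le\nu\cdot\nabla_\nu\mathcal L+(\tau-1)\,\partial_\tau\mathcal L=-\partial_\tau\mathcal L+o(1).$$

So $\partial_\tau\mathcal L\le-\Delta/2$ from some iteration on. Using $\mu'\cdot(\mu'-\mu)\ge\frac12(\|\mu'\|^2-\|\mu\|^2)$ in (9), we get

$$I\sigma'^2+\tfrac12\|\mu'\|^2\le I\sigma^2+\tfrac12\|\mu\|^2-\sigma\Delta/2.$$

Because $\tau$ is bounded, $\sigma$ is bounded away from zero. A nonnegative quantity then falls by a fixed amount at every step, which is impossible. ∎

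**Proof of Proposition 3.** Let $\theta^\circ$ have mean $(50,54)$ and covariance $\operatorname{diag}(12^2,9^2)$. Under both $\theta^\circ$ and the true parameter:

- the two valuations are independent, and the first is $\mathcal N(50,12^2)$;
- the price $45$ of product 2 is one standard deviation below its mean;
- the bundle price is two standard deviations below its mean, since $74=100-2\cdot13=104-2\cdot15$.

When $\eta=0$, the parameter $\theta^\circ$ therefore reproduces all choice probabilities. It is a fixed point of EM, and the Hessian of the loss there equals the Fisher information $\mathcal I_o$ of a transaction.

We check that $\mathcal I_o$ is nonsingular. Take a tangent direction at $\theta^\circ$ along which all choice probabilities of the first three menus have derivative zero. The two prices of product 1 force $\dot\mu_1=\dot\sigma_1=0$. The price of product 2 forces $\dot\mu_2=\dot\sigma_2$. The bivariate normal distribution function has a positive derivative in the correlation, so the correlation has derivative zero. The bundle then forces $\dot\mu_2=2\cdot\frac9{15}\dot\sigma_2$. Hence the direction is zero.

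The Jacobian of the EM map at $\theta^\circ$ is $\mathbf I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_c\succeq\mathcal I_o$ is the complete-data information (Dempster et al. 1977). Its operator norm in the inner product defined by $\mathcal I_c$ is less than one.

Choose a closed ball around $\theta^\circ$ in this norm, small enough that it excludes the true parameter and the Jacobian has norm less than one throughout. For $\eta=0$, EM maps this ball into its interior. The EM map is smooth in $(\theta,\eta)$, so for small $\eta>0$ it is still a contraction of the ball into itself. All starting points in the ball then converge to a fixed point in the ball. The argument applies to both the unrestricted and the diagonal family. ∎
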